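# When Should Stale Nodes Stay Silent? Age-Aware Gossiping in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that track a source by gossiping at total rate $n\lambda$. Giving the whole rate to the freshest nodes, as the ASUMAN scheme does, improves the version age of fully-connected networks, but has been reported to fail in sparse ones. We ask whether the failure comes from silencing the stale nodes or from how rarely the ages are sensed. We answer this for connected vertex-transitive networks with instantaneous, network-wide sensing. If only the holders of the newest packet gossip and sensing is continuous, the age is strictly smaller than under uniform gossiping on every such network. The reason is an exact identity: up to a common factor, the two ages are the reciprocals of the arithmetic and harmonic means of one random variable. The gain tends to $\pi/2$ on rings and is of order $\log n$ on bounded-degree expanders. ASUMAN senses once per source version, and we show that for fixed rates and bounded degree its age is, up to constants, the magnitude of the graph. This disproves the claim that bounded degree forces age $\Omega(n)$, and replaces it with a phase transition. On Ramanujan networks of fixed degree, a sensing rate of order $\log n$ is necessary and sufficient for our scheme to have $O(1)$ age. Finally, we show that without symmetry, silencing the stale nodes can raise the age from polylogarithmic to nearly linear.

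## I. Introduction

In a gossip network, nodes pass what they know to randomly chosen neighbors. When the information comes from a changing source, its timeliness is measured by the version age, the number of versions by which a node lags the source. Reference [1] gives a recursion for this age under uniform gossiping, where every node transmits at the same rate, and finds $\Theta(\log n)$ age in the fully-connected network. Other topologies followed: [2] treats the ring; [3] treats the grid; and [4] finds the order of the age in all bounded-degree networks through first passage percolation.

Mitra and Ulukus [5], [6] proposed ASUMAN, in which the nodes sense their ages whenever the source changes, and the minimum-age nodes share the entire gossip rate until the next change. This gives $O(1)$ age in fully-connected networks. Reference [7] improves the constant by handing the rate to the last node that the source has updated, and [8] studies rates that change with the number of fresh nodes, under the binary freshness metric.

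For sparse networks the reported picture is negative. According to [6, Thm. 3], ASUMAN has age $\Omega(n)$ in every symmetric network of bounded degree. To recover $O(1)$ age, [6] uses a hierarchy with $O(\sqrt n)$ connectivity, and it leaves open the design of schemes that beat uniform gossiping on rings and grids. The survey [9] concludes that opportunism needs rich connectivity.

ASUMAN, however, makes two separate choices. It silences the stale nodes, and it decides who is stale only once per source version. We ask which choice causes the loss. The first is a serious suspect. Under uniform gossiping on a ring, the packet that a node holds is typically about $\sqrt n$ packets old, so most useful relaying is done by stale nodes.

We show that in symmetric, i.e., vertex-transitive, networks the loss comes from the second choice. Suppose that sensing is continuous and only the holders of the newest packet gossip. Let $K$ be the number of nodes that a packet reaches before the next one arrives. If the source changes at rate $\lambda_e$ and sends packets at rate $\lambda$, then
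$$
\text{age under uniform gossiping}=\frac{\lambda_e}{\lambda}\,\mathbb E\Big[\frac nK\Big],\qquad 
\text{age under continuous sensing}=\frac{\lambda_e}{\lambda}\,\frac{n}{\mathbb E[K]} .
$$
By Jensen's inequality, silencing helps in every connected symmetric network, of every size. We also find the exact limiting gain on wrap-around grids of every dimension.

Next, we analyze ASUMAN itself. In symmetric networks of bounded degree, its age is of the order of the magnitude of the graph, an invariant introduced by Leinster [10], evaluated at $\lambda_e/(\lambda_e+\lambda)$. For degree $d$, the bound of [6, Thm. 3] is correct when $(d-2)\lambda_e<\lambda$. It fails on Ramanujan graphs when $(d-2)\lambda_e>\lambda$. We further show that ASUMAN can attain $O(1)$ age with degree $n^{\varepsilon}$, for any $\varepsilon>0$ and with no hierarchy, but not in symmetric networks of degree $n^{o(1)}$. Then, we determine how often the nodes of a symmetric bounded-degree expander have to sense. Finally, we give an asymmetric network in which silencing is harmful.

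## II. System Model

The nodes $\mathcal N=\{1,\dots,n\}$, $n\ge3$, form a connected undirected graph. Except in Section VIII, the graph is *symmetric*, meaning vertex-transitive, and has degree $d$. The source creates version $k$ at time $T_k$, where $T_0=0$ and $T_1,T_2,\dots$ is a Poisson process of rate $\lambda_e$. We call $[T_k,T_{k+1})$ frame $k$. At the points of an independent Poisson process of rate $\lambda$, the source sends a *packet* with its current version to a uniformly chosen node. The rates $\lambda_e$ and $\lambda$ do not depend on $n$.

All nodes start with version $0$ and keep the newest information they receive. We denote the version age of node $i$ by $\Delta_i(t)$, and write $a_i=\lim_{t\to\infty}\mathbb E[\Delta_i(t)]$. We drop the index $i$ in symmetric networks.

An *active set* $\mathcal M(t)$ shares the total gossip rate $n\lambda$ equally, and each active node splits its share equally among its neighbors. Thus, each edge out of an active node carries that node's current information at rate $n\lambda/(d|\mathcal M(t)|)$. We compare three schemes.

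* **Uniform gossiping** [1], with age $a^{\mathrm U}$. Here $\mathcal M(t)=\mathcal N$.
* **ASUMAN** [6], with age $a^{\mathrm A}$. Throughout frame $k$, the active set is the set $\mathcal M_k$ of nodes that have minimum age at time $T_k$.
* **Re-sensing at rate $\mu$**, with age $a^{(\mu)}$. Packets carry sequence numbers, and $\mathcal H(t)$ is the set of holders of the latest packet. The active set is reset to $\mathcal H(t)$ at each packet arrival, and at each point of an independent Poisson process of rate $\mu$. *Continuous sensing*, $\mu=\infty$, means $\mathcal M(t)=\mathcal H(t)$ at all times.

The nodes in $\mathcal H(t)$ have minimum age, so re-sensing is the election rule of ASUMAN with ties broken in favor of the later packet. The case $\mu=0$ is the semi-distributed scheme of [7]. As in [6], sensing signals are heard by all nodes and do not use the gossip rate. We take sensing to be instantaneous, which is the case $C=0$ of [6].

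Under ASUMAN, the Markov chain of ages and active sets regenerates whenever the source reaches all nodes within one frame. The ages are also dominated by those of a network without gossip. Hence the limit $a^{\mathrm A}$ exists, and since Poisson arrivals see time averages [11],
$$
a^{\mathrm A}=\lim_{k\to\infty}\mathbb E[\Delta_i(T_k^-)]. \tag{1}
$$

Let $V(r)$ be the number of nodes within distance $r$ of a given node. For $0<\rho<1$, define
$$
W(\rho)=\sum_{j\in\mathcal N}\rho^{\operatorname{dist}(i,j)}=(1-\rho)\sum_{r\ge0}\rho^rV(r),\qquad \operatorname{Mag}(\rho)=\frac n{W(\rho)} . \tag{2}
$$
By Speyer's formula [10, Lemma 3.2], $\operatorname{Mag}(\rho)$ is the magnitude of the graph. We only use (2).

We write $e(S,S')$ for the number of edges between disjoint sets $S$ and $S'$. The spectral gap is $\gamma=1-\theta_2/d$, where $\theta_2$ is the second largest adjacency eigenvalue. It satisfies [12]
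$$
e(S,\mathcal N\setminus S)\ge\gamma d\,|S|\,(n-|S|)/n . \tag{3}
$$
A family of networks is an *expander* family if $\gamma$ is bounded away from $0$.

For networks of bounded maximum degree, symmetric or not, [4, Thm. 1] shows that $a_i^{\mathrm U}$ is of the order of the least $r$ for which the ball of radius $r$ around $i$ has at least $n/r$ nodes. In particular, $a^{\mathrm U}=\Theta(\log n)$ on bounded-degree expanders.

## III. Spreading of a Single Packet

Under re-sensing, each packet starts at a uniformly chosen node and spreads until the next packet arrives. We call this process a *wave*. Let $\mathcal K_\mu$ be the set of nodes that it reaches, and let $K_\mu=|\mathcal K_\mu|$. Lemma 1 expresses the age through one wave.

**Lemma 1.** *In any connected network and for any $\mu\in[0,\infty]$, we have $a_i^{(\mu)}=\lambda_e/(\lambda\,\mathbb P(i\in\mathcal K_\mu))$. In a symmetric network, this becomes*
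$$
a^{(\mu)}=\frac{\lambda_e}{\lambda}\,\frac n{\mathbb E[K_\mu]} . \tag{4}
$$

**Proof:** Extend the packet process to negative times and look back from time $t$. Let $g_1$ be the time since the last packet. For $m\ge2$, let $g_m$ be the gap between the $m$th last packet and its successor. The $g_m$ are i.i.d. exponential with rate $\lambda$.

The $m$th last wave has run for time $g_m$ and is unaffected by older packets. Hence the pairs formed by $g_m$ and the indicator that this wave has reached $i$ are i.i.d. The first successful index $J$ has mean $1/\mathbb P(i\in\mathcal K_\mu)$, and Wald's identity gives $\mathbb E[g_1+\dots+g_J]=\mathbb E[J]/\lambda$.

The information at node $i$ left the source $\min\{t,g_1+\dots+g_J\}$ time units ago, and the version process is independent of this quantity. Multiplying its mean by $\lambda_e$ and letting $t\to\infty$ proves the first claim. In a symmetric network, $\mathbb P(i\in\mathcal K_\mu)=\mathbb E[K_\mu]/n$, which gives (4). ∎

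For $0<\mu<\infty$, let $\rho=\mu/(\mu+\lambda)$, and split a wave into *rounds* at the sensing times. The round lengths are i.i.d. exponential with rate $\mu+\lambda$. The number of rounds $L$ is independent of them, with $\mathbb P(L=r)=(1-\rho)\rho^{r-1}$ for $r\ge1$. By (2),
$$
\mathbb E[V(L-1)]=W(\rho),\qquad \mathbb E[V(L)]\le W(\rho)/\rho . \tag{5}
$$

Let $X_r$ be the set of holders after $r$ rounds of a wave that is never stopped, with $X_0=\{j\}$. Then $\mathcal K_\mu=X_L$, and $L$ is independent of $(X_r)$. A round advances the wave by at most one hop, so $|X_r|\le V(r)$. Given the first $r$ rounds, a fixed edge leaving $X_r$ is used in the next round with probability
$$
\frac{n\lambda/(d|X_r|)}{n\lambda/(d|X_r|)+\mu+\lambda}=\frac1{1+|X_r|/b},\qquad b=\frac{(1-\rho)n}{d}. \tag{6}
$$
Following a shortest path one edge per round, we obtain
$$
\mathbb P(i\in X_r)\ge\prod_{s<r}\frac{1}{1+V(s)/b}\qquad\text{whenever }\operatorname{dist}(i,j)\le r. \tag{7}
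$$

The rate per edge falls as the wave grows. Lemma 2 bounds the effect of this dilution.

**Lemma 2.** *Let $0<\mu<\infty$ and $\rho=\mu/(\mu+\lambda)$. In a symmetric network,*
$$
\frac{(1-\rho)^2}{ed}\,W(\rho)\le\mathbb E[K_\mu]\le\frac{W(\rho)}\rho . \tag{8}
$$
*If $\mu\ge\lambda$, then also $W(\rho)\le\big(e+10e^{104d/\gamma^2}\big)\,\mathbb E[K_\mu]$.*

**Proof:** The upper bound follows from (5). Let $R\ge0$ be the largest integer with $\sum_{s<R}V(s)\le b$, and put $W_R=(1-\rho)\sum_{r\le R}\rho^rV(r)$. By (7), $\mathbb E|X_r|\ge V(r)/e$ for $r\le R$. Therefore,
$$
\mathbb E[K_\mu]\ge\mathbb E|X_{L-1}|\ge W_R/e,\qquad\text{while}\qquad W(\rho)\le W_R+n\rho^{R+1}. \tag{9}
$$
The maximality of $R$ gives $\sum_{s\le R}V(s)>b$. Hence
$$
n\rho^{R+1}\le\frac{d\rho}{1-\rho}\sum_{s\le R}\rho^sV(s)=\frac{d\rho}{(1-\rho)^2}W_R .
$$
Since $(1-\rho)^2+d\rho\le d$, the lower bound in (8) follows from (9).

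Now let $\mu\ge\lambda$, so that $\rho\ge1/2$, and put $h=\gamma/2\le1$. By (3), a set $S$ with $|S|\le n/2$ has at least $h|S|$ outside neighbors. If $V(R)\le n/2$, then $V(s)\le(1+h)^{s-R}V(R)$ for $s\le R$, and summing gives $V(R)\ge hb/2$. The last inequality also holds if $V(R)>n/2$.

Since $|X_R|\le V(R)$ and $\mathbb E|X_R|\ge V(R)/e$, the event $|X_R|\ge V(R)/6$ has probability at least $1/e-1/6>1/5$. Condition on this event, so that $|X_R|\ge hb/12$. Let $\sigma$ be the number of further rounds until $|X_r|>n/2$. By (6), each of these rounds increases $|X_r|$, in conditional mean, by at least
$$
\frac{h|X_r|}{1+|X_r|/b}\ge\frac{h^2b}{13}.
$$
The total increase is at most $n$, so $\mathbb E[\sigma]\le13d/(h^2(1-\rho))$. Jensen's inequality and $\ln(1/\rho)\le2(1-\rho)$ give $\mathbb E[\rho^\sigma]\ge e^{-26d/h^2}$.

Given $(X_r)$, the event $L\ge R+\sigma$ has probability at least $\rho^{R+\sigma}$, and it implies $K_\mu>n/2$. Removing the conditioning, we obtain
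$$
\mathbb E[K_\mu]\ge\frac n{10}\,\rho^R\,e^{-104d/\gamma^2}.
$$
Together with (9), this proves the last claim. ∎

## IV. Opportunistic Gossiping with Continuous Sensing

In this section, $\mu=\infty$ and $K=K_\infty$. The wave is now a Markov chain on sets of nodes. From state $S$, it stops at rate $\lambda$, and it adds a node $j\notin S$ at rate
$$
q(S,j)=\frac{n\lambda\,e(\{j\},S)}{d|S|}. \tag{10}
$$
Theorem 1 shows that this chain also determines the age of uniform gossiping.

**Theorem 1.** *In every connected symmetric network,*
$$
a^{\mathrm U}=\frac{\lambda_e}\lambda\,\mathbb E\Big[\frac nK\Big],\qquad a^{(\infty)}=\frac{\lambda_e}\lambda\,\frac n{\mathbb E[K]} .
$$
*Consequently, $a^{\mathrm U}/a^{(\infty)}=\mathbb E[K]\,\mathbb E[1/K]>1$.*

**Proof:** The second formula is (4). For the first, let $v_S$ be the limiting mean of $\min_{i\in S}\Delta_i(t)$ under uniform gossiping. By [1, Thm. 1],
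$$
v_S=\frac{\lambda_e+\sum_{j\notin S}\frac\lambda d\,e(\{j\},S)\,v_{S\cup\{j\}}}{\frac{\lambda|S|}n+\sum_{j\notin S}\frac\lambda d\,e(\{j\},S)} .
$$
Multiplying the numerator and the denominator by $n/|S|$ gives
$$
v_S=\frac{\lambda\cdot\frac{\lambda_en}{\lambda|S|}+\sum_{j\notin S}q(S,j)\,v_{S\cup\{j\}}}{\lambda+\sum_{j\notin S}q(S,j)} .
$$
This is the first-step equation for the mean of $\lambda_en/(\lambda K)$ when the wave starts from $S$. It has a unique solution, by downward induction on $|S|$. Taking $|S|=1$ proves the formula.

Finally, $K$ takes each of the values $1$ and $2$ with positive probability, so Jensen's inequality is strict. ∎

In the fully-connected network, $K$ is nearly uniform on $\{1,\dots,n\}$. The $\ln n$ of [1] and the constant $2$ of [7] thus come from the harmonic and arithmetic means of one distribution.

To evaluate the gain in other networks, we use the classical device of changing the clock of a growth process. Multiply all rates out of state $S$ by $|S|/(n\lambda)$, which does not change the law of the final set. The result is a growth process $S(t)$ in which each directed edge $(x,y)$ has an independent exponential passage time of rate $1/\deg(x)$. It is stopped at rate $|S(t)|/n$.

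Let $\tau_x$ be the time at which $S(t)$ reaches $x$, and let $\xi_x$ be independent exponential variables of mean $n$. We may take the stopping time to be
$$
\zeta=\min_x(\tau_x+\xi_x),\qquad\text{with}\qquad \mathcal K_\infty=S(\zeta). \tag{11}
$$
Given $S(\cdot)$, the density of $\zeta$ is $\frac{|S(t)|}{n}\mathbb P(\zeta>t\mid S(\cdot))$. Hence $\mathbb E[n/K]=\mathbb E[\zeta]$, in agreement with the percolation formula of [4, Thm. 2].

**Theorem 2.** *(a) In every connected symmetric network, $a^{(\infty)}\le\frac{\lambda_e}\lambda\big(1+\frac1\gamma\big)$. On symmetric bounded-degree expanders, $a^{\mathrm U}/a^{(\infty)}=\Theta(\log n)$.*

*(b) On the $D$-dimensional wrap-around grid with $n=m^D$ nodes and fixed $D\ge1$,*
$$
\lim_{n\to\infty}\frac{a^{\mathrm U}}{a^{(\infty)}}=\frac{\pi\alpha}{\sin\pi\alpha},\qquad \alpha=\frac D{D+1}.
$$

**Proof:** (a) By (3) and (10), the wave grows at rate at least $\gamma\lambda(n-|S|)$. After time $t$, it therefore misses at most $ne^{-\gamma\lambda t}$ nodes on average. Averaging over its exponential lifetime gives $n-\mathbb E[K]\le n/(1+\gamma)$, and (4) gives the bound. The second claim follows from $a^{(\infty)}\ge\lambda_e/\lambda$ and $a^{\mathrm U}=\Theta(\log n)$.

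(b) Put $\ell=n^{1/(D+1)}$. We first bound moments. The ball of radius $\lceil\ell\rceil$ around the starting node has $\Theta(\ell^D)$ nodes. Let $x$ minimize $\xi_x$ in this ball. Then $\xi_x$ is exponential with mean $O(\ell)$, and $\tau_x$ is dominated by a sum of $\lceil\ell\rceil$ independent exponentials of mean $2D$. By (11), every moment of $\zeta/\ell$ is bounded in $n$.

Let $Y$ be the largest distance from the starting node to a node of $S(\zeta)$. A union bound over paths with $r$ edges shows that $S(t)$ reaches distance $r$ with probability at most $(2D)^r(t/2D)^r/r!\le(et/r)^r$. Thus
$$
\mathbb P(Y\ge r)\le\mathbb P(\zeta>r/6)+(e/6)^r .
$$
Every moment of $Y/\ell$ is therefore bounded. So is every moment of $K/\ell^D$, because $K\le(2Y+1)^D$.

Since $\ell=o(m)$, the stopped process can be coupled to agree, with probability tending to one, with the same process on $\mathbb Z^D$. There, the shape theorem [13], [14] gives $|S(t)|/t^D\to\omega$ almost surely, for a constant $\omega\in(0,\infty)$. For $D=1$, this is the law of large numbers. The variable $Z=\frac1n\int_0^\zeta|S(t)|\,dt$ is standard exponential and independent of $S(\cdot)$. Hence, in distribution,
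$$
\frac\zeta\ell\to\Big(\frac{(D+1)Z}\omega\Big)^{1-\alpha},\qquad \frac K{\ell^D}\to\omega\Big(\frac{(D+1)Z}\omega\Big)^{\alpha}.
$$
The means converge by the moment bounds. The unknown constant $\omega$ cancels in their product, and Theorem 1 yields
$$
\frac{a^{\mathrm U}}{a^{(\infty)}}=\frac{\mathbb E[\zeta]\,\mathbb E[K]}{n}\to(D+1)\,\Gamma(2-\alpha)\,\Gamma(1+\alpha)=\alpha\,\Gamma(1-\alpha)\,\Gamma(\alpha).
$$
Euler's reflection formula completes the proof. ∎

## V. Average Age of ASUMAN in Symmetric Networks

ASUMAN resembles re-sensing with $\mu=\lambda_e$, but its waves are not independent. A new version may land on an active node and then spread within the same frame through the whole active set. A large active set can thus be inherited by the next version. We first show that such inheritance does not persist.

In this section, $\rho=\lambda_e/(\lambda_e+\lambda)$. The number $Q_k$ of packets in frame $k$ is independent of the past, with $\mathbb P(Q_k=m)=\rho(1-\rho)^m$ for $m\ge0$. We call frame $k\ge1$ *fed* if $Q_k\ge1$. A fed frame is *clean* if no node gossips version $k$ during it, and *dirty* otherwise.

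After a clean frame, $\mathcal M_{k+1}$ consists of the recipients of its packets. After a frame that is not fed, $\mathcal M_{k+1}$ lies within one hop of $\mathcal M_k$.

**Lemma 3.** *Condition on the history up to $T_k$ and on frame $k$ being fed. Then the frame is dirty with probability at most $|\mathcal M_k|/(\rho n)$. It is clean and has $Q_k=1$ with probability at least $\rho/2$.*

**Proof:** In a dirty frame, some packet lands in $\mathcal M_k$. Since $\mathbb E[Q_k\mid Q_k\ge1]=1/\rho$, the first claim follows.

Next, $\mathbb P(Q_k=1\mid Q_k\ge1)=\rho$. Given $Q_k=1$, the time from the packet to the end of the frame is exponential with rate $\lambda+\lambda_e$. The recipient is active with probability $x=|\mathcal M_k|/n$, and it then gossips at rate $\lambda/x\ge\lambda$. The frame is therefore dirty with probability
$$
x\cdot\frac{\lambda/x}{\lambda/x+\lambda+\lambda_e}\le\frac12,
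$$
which proves the second claim. ∎

We now use Lemmas 2 and 3 to bound the age of ASUMAN from both sides.

**Theorem 3.** *There is a constant $c(\rho)$ such that, in every connected symmetric network of degree $d$,*
$$
\frac{\rho^4}6\operatorname{Mag}(\rho)\le a^{\mathrm A}\le c(\rho)\,d\,\operatorname{Mag}(\rho),\qquad \rho=\frac{\lambda_e}{\lambda_e+\lambda}.
$$

**Proof:** We write $W=W(\rho)$ and begin with the lower bound. Let $f_1<f_2<\cdots$ be the fed frames, and let $y_j$ be the probability that $f_j$ is dirty. The gap $L_j=f_{j+1}-f_j$ has the law of $L$ in (5), and it is independent of the history through frame $f_j$.

If $f_j$ is clean, then $|\mathcal M_{f_{j+1}}|\le Q_{f_j}V(L_j-1)$, and the right side has mean $W/\rho$. Apply Lemma 3 to frame $f_{j+1}$, using its first part when $f_j$ is clean and its second part when $f_j$ is dirty. This gives
$$
y_{j+1}\le\Big(1-\frac\rho2\Big)y_j+\frac W{\rho^2n},\qquad\text{so}\qquad\limsup_{j\to\infty}y_j\le\frac{2W}{\rho^3n}.
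$$

Let $H_j$ be the set of nodes that ever hold version $f_j$. This version is not gossiped after frame $f_{j+1}$. If $f_j$ is clean, we therefore have $|H_j|\le Q_{f_j}V(L_j)$. By (5), $\mathbb E|H_j|\le W/\rho^2+ny_j$. Symmetry then gives
$$
\limsup_{j\to\infty}\mathbb P(i\in H_j)\le\varepsilon,\qquad \varepsilon=\frac{3W}{\rho^3n}.
$$

Fix an integer $m\ge1$. Each version that node $i$ holds accounts for at most $m$ indices $l$ with $\Delta_i(T_l^-)<m$. Since $f_j\ge j$,
$$
\#\{1\le l\le k:\Delta_i(T_l^-)<m\}\le m\Big(1+\sum_{j\le k}\mathbf 1\{i\in H_j\}\Big).
$$
Taking expectations, dividing by $k$ and letting $k\to\infty$, we obtain $\mathbb P(\Delta_i<m)\le m\varepsilon$ in steady state. Hence
$$
1+a^{\mathrm A}\ge\sum_{m\ge0}(1-m\varepsilon)^+\ge\frac1{2\varepsilon}.
$$
No node is fresher than the last packet, so $a^{\mathrm A}\ge\lambda_e/\lambda$, which means $1+a^{\mathrm A}\le a^{\mathrm A}/\rho$. Thus $a^{\mathrm A}\ge\rho/(2\varepsilon)$, which is the lower bound.

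For the upper bound, fix node $i$ and any history up to $T_k$, with $k\ge1$. An *attempt* runs from frame $k$ through the first fed frame of index at least $k+2$. Its mean length is $\bar\ell=2+1/(1-\rho)$ frames. It *succeeds* if node $i$ holds a version of index at least $k$ at its end.

By Lemma 3, with probability at least $(1-\rho)\rho/2$, frame $k$ is clean with a single packet. Then $\mathcal M_{k+1}=\{u\}$ for some node $u$. For each node $j$, frame $k+1$ has exactly one packet, addressed to $j$, with probability $\rho(1-\rho)/n$. If $j=i$, the attempt succeeds. If $j\ne u$, then $\mathcal M_{k+2}=\{j\}$, and from $T_{k+2}$ until the next packet, version $k+1$ spreads exactly as a wave from $j$ with $\mu=\lambda_e$.

Let $p_{ji}$ be the probability that such a wave reaches $i$. By symmetry, $\sum_jp_{ji}=\mathbb E[K_{\lambda_e}]$. Therefore
$$
1+\sum_{j\notin\{i,u\}}p_{ji}\ge\max\{1,\mathbb E[K_{\lambda_e}]-1\}\ge\tfrac12\mathbb E[K_{\lambda_e}],
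$$
and the attempt succeeds with probability at least
$$
p=\frac{\rho^2(1-\rho)^2}{4n}\,\mathbb E[K_{\lambda_e}].
$$

If attempts are repeated back to back, the mean number of frames until a success is at most $\bar\ell/p$. Put $m=\lceil2\bar\ell/p\rceil$. By Markov's inequality, in any block of $m$ frames, node $i$ obtains a version created in that block with probability at least $1/2$, whatever the past. Hence $\mathbb P(\Delta_i(T_k^-)\ge sm)\le2^{-s}$ for all integers $s\ge0$. By (1),
$$
a^{\mathrm A}\le2m\le c'(\rho)\,\frac n{\mathbb E[K_{\lambda_e}]} \tag{12}
$$
for a constant $c'(\rho)$. The lower bound in (8) concludes the proof. ∎

## VI. Average Age Scaling for Finite and Sub-Linear Connectivity

Theorem 3 reduces the age of ASUMAN to counting distances. The extremal networks are the *Ramanujan graphs*, the connected $d$-regular graphs, $d\ge3$, whose eigenvalues other than $\pm d$ have modulus at most $2\sqrt{d-1}$. Infinitely many symmetric ones exist when $d-1$ is a prime congruent to $1$ modulo $4$ [15]. By [16, Cor. 2], in a Ramanujan graph of fixed degree, all but $o(n)$ nodes are within distance $\log_{d-1}n+3\log_{d-1}\log n$ of any given node.

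**Theorem 4.** *Consider connected symmetric networks of fixed degree $d$.*

*(a) If $(d-2)\lambda_e<\lambda$, then $a^{\mathrm A}=\Theta(n)$. On rings and wrap-around grids, this holds for all rates.*

*(b) If $(d-2)\lambda_e>\lambda$, then $a^{\mathrm A}=\Omega(n^\kappa)$, where*
$$
\kappa=\frac{\ln(1+\lambda/\lambda_e)}{\ln(d-1)}<1,
$$
*and $a^{\mathrm A}=n^{\kappa+o(1)}$ on Ramanujan graphs.*

**Proof:** At most $2(d-1)^r$ nodes are at distance $r$ from a given node. Put $z=(d-1)\rho$. The condition in (a) is $z<1$, and it gives $1\le W(\rho)\le2/(1-z)$. On grids, $V(r)\le(2r+1)^D$, so $W(\rho)$ is bounded for every $\rho<1$. Theorem 3 now proves (a).

For (b), we have $z>1$. Put $r_n=\log_{d-1}n$, so that $z^{r_n}=n\rho^{r_n}$. Then
$$
W(\rho)\le2\sum_{0\le r\le r_n}z^r+n\rho^{r_n}\le\frac{3z}{z-1}\,n\rho^{r_n}.
$$
On a large Ramanujan graph, [16] gives $W(\rho)\ge\frac n2\rho^{(1+o(1))r_n}$, where the $o(1)$ term does not depend on $\rho$. Thus
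$$
\frac{z-1}{3z}\,\rho^{-r_n}\le\operatorname{Mag}(\rho)\le2\rho^{-(1+o(1))r_n}, \tag{13}
$$
where only the upper bound needs the Ramanujan property. Since $\rho^{-r_n}=n^\kappa$, Theorem 3 proves (b). ∎

Part (a) confirms the linear order stated in [6] for rings and grids. Part (b) shows that [6, Thm. 3] does not hold for all symmetric networks of bounded degree. The argument there counts only the packets sent to a node or to its neighbors. However, a version advances one hop per frame, and it remains the newest for $r$ further frames with probability $\rho^r$. This decay loses to the branching $(d-1)^r$ when $(d-1)\rho>1$.

Note that $\kappa$ decreases in $\lambda_e$. On large Ramanujan networks in regime (b), a source that changes faster gives a *smaller* version age, because it triggers more sensing.

Next, we find the connectivity that ASUMAN needs for bounded age.

**Theorem 5.** *In connected symmetric networks of degree $d=n^{o(1)}$, we have $a^{\mathrm A}\to\infty$. For every fixed integer $D\ge1$, there are arbitrarily large symmetric networks of degree less than $Dn^{1/D}$ with $a^{\mathrm A}=O(1)$.*

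**Proof:** For each fixed $r$, we have $W(\rho)\le(d+1)^r+n\rho^r$. If $d=n^{o(1)}$, then $\liminf\operatorname{Mag}(\rho)\ge\rho^{-r}$ for every $r$. Theorem 3 gives the first claim.

For the second, take the nodes $\{1,\dots,m\}^D$, and join two nodes if they differ in exactly one coordinate. The degree is $d=D(m-1)$ and the diameter is $D$. For $s<D$, we have $dV(s)\le(Dm)^D=D^Dn$. By (7),
$$
\mathbb E[K_{\lambda_e}]\ge\mathbb P(L\ge D)\,\mathbb E|X_D|\ge\rho^{D-1}\Big(1+\frac{D^D}{1-\rho}\Big)^{-D}n,
$$
and (12) completes the proof. ∎

## VII. Average Age Scaling for Finite Sensing Rates

On a symmetric Ramanujan network of fixed degree, ASUMAN has polynomial age, while continuous sensing has bounded age. Theorem 6 describes the range of sensing rates in between.

**Theorem 6.** *On symmetric bounded-degree expanders, uniformly over $\lambda\le\mu<\infty$,*
$$
a^{(\mu)}=\Theta\Big(\frac{\lambda_e}\lambda\operatorname{Mag}\Big(\frac\mu{\mu+\lambda}\Big)\Big).
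$$
*On symmetric Ramanujan graphs of fixed degree $d$, with $\mu=\mu(n)\ge\lambda$, the following hold.*

*(a) The age $a^{(\mu)}$ is $O(1)$ if and only if $\mu=\Omega(\log n)$.*

*(b) If $\mu=\beta\lambda\log_{d-1}n/\ln\ln n$ with $\beta>0$ fixed, then $a^{(\mu)}=(\ln n)^{1/\beta+o(1)}$. For large $n$, re-sensing therefore beats uniform gossiping if $\beta>1$, and loses to it if $\beta<1$.*

**Proof:** The first claim follows from (4), the upper bound in (8), and the last part of Lemma 2.

If $\mu\to\infty$, then $\rho=\mu/(\mu+\lambda)$ satisfies $\ln(1/\rho)=(1+o(1))\lambda/\mu$, and $z\to d-1\ge2$. By (13),
$$
\ln a^{(\mu)}=(1+o(1))\,\frac\lambda\mu\log_{d-1}n+O(1).
$$
This proves (b), since $a^{\mathrm U}=\Theta(\log n)$. It also proves (a) when $\mu\to\infty$. If $\mu$ is bounded along a subsequence, we compare with $\mu=\sqrt{\log n}$. Because $\operatorname{Mag}$ is decreasing, the age is unbounded in this case too. ∎

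## VIII. Average Age Scaling for Asymmetric Networks

Theorem 1 uses symmetry to convert the mean size of a wave into the probability of reaching a given node. Without symmetry, waves can be large and still almost always miss the same nodes.

**Theorem 7.** *There are arbitrarily large trees of maximum degree $3$ in which $a_i^{\mathrm U}=O(\log^2n)$ for every node, while $a_i^{(\infty)}=\Omega(n/\log^2n)$ for at least $n/5$ nodes.*

**Proof:** Take a complete binary tree with $N=2^k-1$ nodes, called the core. Attach a path of $k^2$ new nodes to each of $\lfloor N/k^2\rfloor$ distinct leaves. Then $n\le2N$ and the diameter is $O(k^2)$, so [4, Thm. 1] gives the bound on $a_i^{\mathrm U}$.

Let $i$ be a path node at distance $r\ge k^2/2$ from the core. For large $k$, there are at least $n/5$ such nodes. We use the representation (11), which does not need symmetry. All its edge rates lie in $[1/3,1]$.

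Suppose that the wave starts outside the path containing $i$. Let $\sigma$ be the first time that $S(t)$ meets the core, and put $s=k^2/24$. At time $\sigma$, the wave has not entered the path of $i$. It can reach $i$ only if one of the following events occurs.

1. The core is not covered by time $\sigma+s$. The core has diameter less than $2k$, and each edge passage time $\tau$ satisfies $\mathbb E[e^{\tau/6}]\le2$. This event therefore has probability at most $N4^ke^{-s/6}$.
2. The core is covered by time $\sigma+s$, but $\zeta>\sigma+2s$. Once the core is covered, the stopping rate is at least $1/2$. This event has probability at most $e^{-s/2}$.
3. The $r$ edges from the core to $i$ have total passage time at most $2s$. This event has probability at most $(2s)^r/r!\le(e/6)^r$.

All three probabilities are $e^{-\Omega(k^2)}=o(1/n)$. The wave starts on the path of $i$ with probability $k^2/n$. Hence $\mathbb P(i\in\mathcal K_\infty)\le(k^2+1)/n$ for large $k$, and Lemma 1 concludes the proof. ∎

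## IX. Numerical Examples

The table evaluates our formulas, together with known ones, for $\lambda_e=\lambda$ and $n\to\infty$. No simulation is involved.

| Network | Uniform gossiping | ASUMAN | Continuous sensing |
|---|---|---|---|
| Ring | $\sim\sqrt{\pi n/2}$ [2] | $\Theta(n)$ | $\sim\sqrt{2n/\pi}$ |
| Two-dimensional grid | $\Theta(n^{1/3})$ [3], [4] | $\Theta(n)$ | $\sim\frac{3\sqrt3}{4\pi}a^{\mathrm U}\approx0.41\,a^{\mathrm U}$ |
| Symmetric Ramanujan, $d=6$ | $\Theta(\log n)$ [4] | $n^{\kappa+o(1)}$, $\kappa\approx0.43$ | at most $4.93$ |
| Fully-connected | $\sim\ln n$ [1] | at most $3+o(1)$ [6] | $2+o(1)$, as in [7] |

In the third row, doubling $\lambda_e$ lowers the ASUMAN exponent from about $0.43$ to about $0.25$.

## X. Conclusion and Discussion

We separated two features of ASUMAN: silencing the stale nodes, and sensing once per source version. In connected symmetric networks, silencing with continuous sensing always improves on uniform gossiping, by the factor $\mathbb E[K]\,\mathbb E[1/K]$. The poor age of ASUMAN in sparse symmetric networks is due to its sensing clock. For bounded degree, that age is given up to constants by the magnitude of the graph.

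All our results assume that sensing is instantaneous and network-wide. We have not analyzed sensing that takes time or is heard only by neighbors. For growing degree, Theorem 3 leaves a gap of a factor $d$. It would also be interesting to know whether the ring has the smallest limiting gain, i.e., whether $a^{\mathrm U}/a^{(\infty)}\ge\pi/2-o(1)$ in all large connected symmetric networks.
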